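\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{How to Prove the Mismatching Cutoff Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can a platform that controls which products consumers see confine itself to a cutoff rule? Li (2026) studies a duopoly with a symmetric, log-concave, compactly supported valuation density, symmetric matchings, and symmetric pure-strategy price equilibria. At every positive price below the smallest full-matching equilibrium price, some consumer-optimal matching mismatches by a cutoff and then possibly excludes captive consumers. I give a shorter, self-contained proof of this theorem. One tangent line to the full-matching profit curve controls both price cuts and price increases, and log-concavity is used for nothing else. An appendix also shortens Li's proof that, with i.i.d.\ valuations on $[0,\bar v]$, social surplus and trade can each be maximized without the exclusion step.
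\end{abstract}

\section{Introduction}

Suppose a platform decides which of two competing products each consumer sees. It wants both firms to charge a price $p>0$ below any symmetric equilibrium price under full matching, where everyone sees everything. Whom should it keep from her favorite product?

Li (2026, Theorem 2) answers this question for symmetric log-concave densities with compact support, symmetric matchings, and symmetric pure-strategy equilibria. A consumer optimum can be built in two steps. The first hides products valued below $p$ and, among consumers with a given valuation difference, mismatches those below a cutoff. The second excludes some of the consumers who are left with one product. The hard part of the proof concerns price cuts. Showing a consumer her favorite alone protects against them at no cost in surplus, yet the rule never does this when both her valuations exceed $p$.

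An example shows how to dispose of price cuts. Let valuations be independent and uniform on $[0,1]$, and let the rival charge $p=1/3$. Under full matching a firm's demand at $q\in[0,1]$ is $7/9-q+(q-1/3)_+^2/2$. At $q=p$ it sells $4/9$, and its profit has slope $1/9$. Now subtract $1/9$ from demand at every price. Sales at $p$ fall to $1/3$, and $p$ becomes optimal against deviations in \emph{both} directions. So a firm that sells at least $1/3$ will not make a cut that wins no more customers than it would under full matching. A firm that sells at most $1/3$ will not make an increase that loses at least as many.

The general proof rests on this two-sided observation. Start from any symmetric matching that deters price increases. If its sales are below the critical level, give full matching to the consumers with the lowest reservation prices until sales reach that level. Then sort each diagonal by an explicit formula. The result has the cutoff form, supports $p$, and gives consumers at least as much surplus.

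Several parts of the original argument become unnecessary. Li bounds the gain from a price cut by studying the density of preference gaps, which takes a further application of Pr\'ekopa's theorem and a formula for the slope of demand. Here the tangent line already covers cuts. Li restores only excluded consumers, and so must first determine who is mismatched at an optimum and then trace lost demand case by case. Overwriting every assignment below a reservation price avoids both tasks. Finally, the proof needs neither a relaxed optimum nor the solution theory of the capacity-constrained monopoly problem. It is contained entirely in Section~\ref{sec:consumer}.

\paragraph{Related literature.} Both theorems below are due to Li (2026), and I am aware of no other proof of either. From that paper I take the normalization of matchings, the critical sales level, the ordering by reservation price, the idea of exchanging assignments along diagonals, and the link to a monopoly problem. The $q>p$ half of Lemma~\ref{lem:tangent} appears in its Appendix B.2, and its Proposition 1 uses a tangent line in monopoly. Further debts are listed in the appendix.

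Caplin and Nalebuff (1991) use Pr\'ekopa-type theorems to derive concavity properties of demand. Roesler and Szentes (2017) and Armstrong and Zhou (2022) treat pricing incentives as unit-elastic bounds on demand. Lee and Li (2026) obtain a diagonal cutoff and a no-exclusion result in a different model, in which the platform designs search orders and search costs.

\section{Duopoly}

\subsection{Environment}

Firms 1 and 2 produce at zero cost for a unit mass of consumers with unit demand. Valuations $v\in\mathbb R_+^2$ have distribution $\mu$, with a symmetric log-concave density $f$ of compact support. The largest valuation in the support is $\bar v$. Li also assumes that $f$ is continuously differentiable, which Theorem~\ref{thm:main} does not require.

A \emph{matching} is a measurable rule that shows type $v$ the set $C\subseteq\{1,2\}$ with probability $\phi(C\mid v)$. It is \emph{symmetric} if relabeling the firms leaves it unchanged. Knowing the matching, firms set uniform prices simultaneously. Each consumer buys the displayed product with the highest nonnegative surplus, if there is one. Ties have measure zero, and null sets are ignored throughout. At price $q$, against a rival charging $p$, firm $i$ sells
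\[
D_i(q,p\mid\phi)=\int\Big[\phi(\{i\}\mid v)\ind{v_i\ge q}
+\phi(\{1,2\}\mid v)\ind{v_i-(v_j-p)_+\ge q}\Big]d\mu .
\]

Given a target price $p$ and a symmetric $\phi$, write $D_\phi(q)=D_1(q,p\mid\phi)$ and $Q_\phi=D_\phi(p)$. Let $CS(\phi)$ be aggregate consumer surplus at prices $(p,p)$. The matching \emph{deters increases} if $qD_\phi(q)\le pQ_\phi$ for all $q>p$, and \emph{deters cuts} if this holds for all $0\le q<p$. The set $\mathcal M(p)$ of symmetric matchings that support the equilibrium $(p,p)$ consists of those that do both. For full matching, write $D^F$ and $Q^F$, and let $p^*$ be the smallest symmetric equilibrium price.

The theorem refers to the \emph{capacity-constrained monopoly problem} $\mathrm{CM}(D,K,p)$. A monopolist has demand $D$, of which $K$ comes from consumers who may be excluded. Excluding an eligible consumer of value $x$ with probability $\rho(x)$ leaves demand $D(q)-\int_q^{\bar v}\rho\,(-dK)$. The problem is to choose $\rho$ so that $p$ is an optimal price and consumer surplus is maximal, that is, the loss $\int_p^{\bar v}(x-p)\rho(x)\,(-dK(x))$ is minimal.

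Apart from textbook analysis, we use only the following result of Pr\'ekopa (1973, Theorem 6): if $h$ is log-concave on $\mathbb R^k\times\mathbb R^n$, then $x\mapsto\int h(x,y)\,dy$ is log-concave.

\subsection{Consumer-Optimal Matching}\label{sec:consumer}

\begin{theorem}[Li 2026, Theorem 2]\label{thm:main}
For every $0<p\le p^*$, there is a measurable $\tau:[0,\bar v-p]\to[p,\bar v]$ for which the following steps produce a maximizer of $CS$ over $\mathcal M(p)$.
\begin{enumerate}
\item \textbf{Cutoff.} Hide every product valued below $p$. If $v_i>v_j>p$ and $v_j<\tau(v_i-v_j)$, show only product $j$. Show everyone else all remaining products. Call this matching $\widetilde\phi$.
\item \textbf{Exclusion.} Let $\widetilde V_i$ be the set of types shown only product $i$, and let $K_i(q)=\mu(\widetilde V_i\cap\{v_i\ge q\})$. The problem $\mathrm{CM}(D_i(\cdot,p\mid\widetilde\phi),K_i,p)$, which is the same for both firms, is feasible and has a solution. For any solution $\rho^*$, exclude each $v\in\widetilde V_i$ with probability $\rho^*(v_i)$, for $i=1,2$.
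\end{enumerate}
\end{theorem}

Call a matching as in Step 1 a \emph{cutoff matching}. A \emph{cutoff matching with exclusion} is a symmetric matching obtained from one by excluding consumers who see a single product, with arbitrary type-dependent probabilities. Fix $0<p\le p^*$ for the rest of this subsection.

\begin{lemma}[Tangent Line]\label{lem:tangent}
There is $Q_0\in[0,Q^F]$ such that
\begin{equation}\label{eq:tangent}
q\,[D^F(q)-Q^F]\le(p-q)\,Q_0\qquad\text{for all }q\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Full-matching demand is continuous in the two prices and at least $1/2$ at an own price of zero. By Pr\'ekopa's theorem it is log-concave in the own price. Log profit is therefore strictly concave where finite, so the best response $b(u)\in(0,\bar v)$ to a rival price $u$ is unique, and hence continuous. Since $b(0)>0$, it has a smallest fixed point $p^*>0$, and $b(u)>u$ for $u<p^*$.

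Thus $b(p)\ge p$, so $qD^F(q)$ is positive and nondecreasing on $(0,p]$. The left derivative of $\log D^F$ at $p$ is then $-\eta/p$ for some $\eta\in[0,1]$. For $q>0$, log-concavity, the bound $\log z\le z-1$, and Bernoulli's inequality give
\[
\frac{D^F(q)}{Q^F}\le e^{-\eta(q/p-1)}\le\Big(\frac pq\Big)^{\eta}\le1+\eta\Big(\frac pq-1\Big).
\]
Take $Q_0=\eta Q^F$.
\end{proof}

The gain from deviating to $q$ equals $(q-p)Q_\phi+q[D_\phi(q)-Q_\phi]$. Hence, on either side of $p$,
\begin{equation}\label{eq:key}
D_\phi(q)-Q_\phi\le D^F(q)-Q^F
\quad\Longrightarrow\quad
qD_\phi(q)-pQ_\phi\le(q-p)(Q_\phi-Q_0).
\end{equation}

\begin{proposition}[Improvement]\label{prop:improve}
If a symmetric matching deters increases at $p\in(0,p^*]$, then some cutoff matching with exclusion belongs to $\mathcal M(p)$ and has weakly greater sales and consumer surplus.
\end{proposition}

\begin{proof}
\emph{Normalizing.} Hide all products valued below $p$. If a consumer values both products above $p$ and sees only her favorite, show her both. No purchase at $(p,p)$ changes, and demand at higher prices does not rise. Call a symmetric matching \emph{normalized} if these operations leave it unchanged. We may assume that the given matching $\phi$ is normalized.

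Let $H=\{v:v_1>\max(v_2,p)\}$. A normalized matching is specified by three probabilities on $H$ that sum to one. With probability $\alpha(v)$ the consumer sees all products she values above $p$. With probability $\beta(v)$, which is zero unless $v_2>p$, she sees only product 2. With probability $\delta(v)$ she sees nothing. Let $r(v)=v_1-(v_2-p)_+$ be her reservation price for product 1 under full matching. Counting firm 1's mismatched customers through their mirror images in $H$, we have
\begin{equation}\label{eq:demand}
D_\phi(q)=\int_H\big[\alpha\,\ind{r\ge q}+\beta\,\ind{v_2\ge q}\big]d\mu
\qquad(q\ge p).
\end{equation}
The case $\alpha=1$ gives $D^F(q)$. Consumer surplus falls short of its full-matching level by
\begin{equation}\label{eq:loss}
2\int_H\big[\beta\,(v_1-v_2)+\delta\,(v_1-p)\big]d\mu .
\end{equation}

\emph{Raising sales to $Q_0$.} Suppose $Q_\phi<Q_0$. Define $\phi_c$ by resetting $(\alpha,\beta,\delta)$ to $(1,0,0)$ on $\{r<c\}$. This weakly lowers \eqref{eq:loss}. As $c$ runs from $p$ to $\bar v$, sales move continuously from $Q_\phi$ to $Q^F$, so we can choose $c$ with $Q_{\phi_c}=Q_0$. For $p<q\le c$, \eqref{eq:demand} gives
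\[
Q_{\phi_c}-D_{\phi_c}(q)\ge\mu(H\cap\{r<q\})=Q^F-D^F(q),
\]
so the deviation is unprofitable by \eqref{eq:key}. For $q>c$, the reset types contribute nothing to \eqref{eq:demand}, so $qD_{\phi_c}(q)\le qD_\phi(q)\le pQ_\phi\le pQ_{\phi_c}$. Thus $\phi_c$ deters increases, and we may assume $Q_\phi\ge Q_0$.

\emph{Sorting each diagonal.} For $d>0$, consider the types $(s+d,s)$ with $s>p$. Integrals in this step are against $f(s+d,s)\,ds$, which is a finite measure for almost every $d$. By continuity there is a least $\tau=\tau(d)\in[p,\bar v]$ with $\int_{s<\tau}1=\int(\beta+\delta)$, or equivalently,
\[
\int_{s<\tau}\alpha=\int_{s\ge\tau}(\beta+\delta).
\]
Let $\lambda=\int_{s\ge\tau}\beta\big/\int_{s\ge\tau}(\beta+\delta)$, with $0/0=0$. Both $\tau$ and $\lambda$ are measurable in $d$ by Fubini's theorem. Set
\[
(\alpha',\beta',\delta')=
\begin{cases}
\big(0,\ \beta+\lambda\alpha,\ \delta+(1-\lambda)\alpha\big),&s<\tau,\\
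(1,0,0),&s\ge\tau,
\end{cases}
\]
and leave types with $v_2<p$ unchanged. The result $\phi'$ is a cutoff matching with exclusion.

Each of the three probabilities keeps its integral along the diagonal, so sales are unchanged. Moreover, $\beta'-\beta$ is nonnegative below $\tau$ and nonpositive above it. For every nondecreasing $h$, therefore,
\[
\int h\,(\beta'-\beta)=\int\big(h-h(\tau)\big)(\beta'-\beta)\le0,
\]
and likewise for $\delta$. Both $r=p+d$ and $v_1-v_2=d$ are constant on the diagonal. Taking $h(s)=\ind{s\ge q}$ for $\beta$ shows that \eqref{eq:demand} does not rise. Taking $h(s)=s+d-p$ for $\delta$ shows that \eqref{eq:loss} does not rise. So $\phi'$ deters increases and has weakly greater consumer surplus.

\emph{Price cuts.} Under $\phi'$, anyone who sees only product 1 already buys it at $p$. A cut to $q<p$ thus wins only consumers who see both products, and it would win those types under full matching too. Hence $D_{\phi'}(q)-Q_{\phi'}\le D^F(q)-Q^F$. Since $Q_{\phi'}\ge Q_0$, the cut is unprofitable by \eqref{eq:key}.
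\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Demand at each price and consumer surplus are continuous linear functionals of $\phi\in L^2(\mu)^4$. So $\mathcal M(p)$ is closed, bounded and convex, hence weakly compact. It contains the matching that shows nothing, so $CS$ attains a maximum on it. By Proposition~\ref{prop:improve}, some maximizer arises from a cutoff matching $\widetilde\phi$ by exclusion.

Suppose types in $\widetilde V_1$ and their mirror images in $\widetilde V_2$ are excluded with probabilities $\chi(v)$. Types in $\widetilde V_2$ never see product 1, so firm 1's demand at any $q\ge0$ and consumer surplus are
\[
D_{\widetilde\phi}(q)-\int_{\widetilde V_1}\chi\,\ind{v_1\ge q}\,d\mu
\qquad\text{and}\qquad
CS(\widetilde\phi)-2\int_{\widetilde V_1}\chi\,(v_1-p)\,d\mu .
\]
Neither changes if $\chi$ is replaced by its conditional mean on $\widetilde V_1$ given $v_1$. We may thus take the maximizer to have $\chi(v)=\rho(v_1)$. By the same formulas, a rule of this form is feasible in $\mathrm{CM}(D_{\widetilde\phi},K_1,p)$ exactly when its matching lies in $\mathcal M(p)$, and the two problems rank such rules identically. Therefore $\rho$ solves the monopoly problem, and every solution $\rho^*$ yields a maximizer of $CS$ over $\mathcal M(p)$.
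\end{proof}

\subsection{Social-Surplus and Trade Maximization}

Trade quantity is $2Q_\phi$ and social surplus is $CS(\phi)+2pQ_\phi$, so Proposition~\ref{prop:improve} weakly raises both. Under independence, neither objective needs exclusion.

\begin{theorem}[Li 2026, Theorem 3]\label{thm:iid}
Let $v_1,v_2$ be i.i.d.\ on $[0,\bar v]$, with a log-concave density that is positive and continuously differentiable on $(0,\bar v)$. Among all pairs $(p,\phi)$ with $p\ge0$ and $\phi\in\mathcal M(p)$:
\begin{enumerate}
\item[(a)] social surplus is maximized by a cutoff matching at some price;
\item[(b)] trade quantity is maximized, at some price $p^T$, by the cutoff matching with $\tau(d)=p^T+d$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. For (a), an explicit improving matching replaces Li's finite relaxations, Lagrange multipliers and passage to the limit. For (b), Jensen's inequality replaces a separate lemma on mixtures of exponentials.

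\section{Discussion and Conclusion}

\paragraph{Beyond log-concavity.} The proof of Theorem~\ref{thm:main} uses log-concavity only to obtain \eqref{eq:tangent}, which can be written as
\[
qD^F(q)\le pQ^F+(q-p)(Q^F-Q_0).
\]
Its conclusion therefore holds for any symmetric density with compact support, at any $p\in(0,\bar v)$ where the profit curve $qD^F(q)$ lies weakly below a line of nonnegative slope that touches it at $p$. The requirement $Q_0\ge0$ follows by setting $q=0$.

\paragraph{Conclusion.} The cutoff comes from sorting each diagonal, which needs no shape restriction on the distribution. The tangent line explains why the sorted matching resists price cuts: the sales level that deters them can always be reached without inviting a price increase or lowering consumer surplus.

\appendix
\section{Appendix: The I.I.D.\ Case}

This appendix proves Theorem~\ref{thm:iid} and is not used for Theorem~\ref{thm:main}. The bounds $A$ and $B$, the two-term split of demand, the map $\Phi$ and the quantity $\Gamma$ come from Li (2026, Appendix B.4). Lemma~\ref{lem:dist} is a variant of Lemma S.1 there. Its proof keeps Li's division at $1/6$ and Li's argument for low prices, and shortens the other estimates.

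\subsection{Preliminary Bounds}

Let $g$ be the marginal density, which is bounded, and let $G$ be its distribution function. Put $S=1-G$ and $m=S/g$. By Pr\'ekopa's theorem $S$ is log-concave, so $m$ is nonincreasing. Integrating $(\log S)'=-1/m$ gives
\begin{equation}\label{eq:hazard}
e^{-x/m(u+x)}\le S(u+x)/S(u)\le e^{-x/m(u)}\qquad(0<u<u+x<\bar v).
\end{equation}
The left inequality extends to $u=0$, and the right one to $u+x\ge\bar v$. Define
\[
A(p)=S(p)-\tfrac12S(p)^2,\qquad I(p)=\int_p^{\bar v}g^2,\qquad B(p)=p\,[g(p)+I(p)].
\]
Here $A(p)$ is a firm's full-matching sales at $(p,p)$. Since $g^2=Sg/m$, we have $I\ge gS/2$.

Equilibria with $p=0$ or $p\ge\bar v$ have no sales. For $0<p<\bar v$, a customer whom firm 1 loses by moving to $p+x$ has $p\le v_1<p+x$ or $p\le v_2\le v_1<v_2+x$. These types have mass at most $x[g(p)+I(p)]+o(x)$, while equilibrium requires a loss of at least $xQ_\phi/(p+x)$. Hence
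\begin{equation}\label{eq:AB}
Q_\phi\le\min\{A(p),B(p)\}\qquad\text{for }\phi\in\mathcal M(p).
\end{equation}

Finally, let $0<u<p^*$. By \eqref{eq:hazard}, full-matching demand at $u+x$ against $u$ is
\[
\int S\big(u+x+(v_2-u)_+\big)\,dG(v_2)\le A(u)e^{-x/m(u)}.
\]
Some increase is profitable because $b(u)>u$, and this forces $u<m(u)$. By continuity, $p^*\le m(p^*)$.

\subsection{Trade-Optimal Matching}

\begin{proof}[Proof of Theorem~\ref{thm:iid}(b)]
We have $B(0+)=0<A(0)$, and $B(p^*)\ge A(p^*)$ by \eqref{eq:AB}. Let $p^T\le p^*$ be the first positive price at which $A=B$. For $0<p\le p^T$, put $t=p/m(p)$ and evaluate all functions at $p$. Then $tS(1+S/2)\le B\le S(1-S/2)$, which implies $t(1+S)\le1$. Since $m'\le0$ means $g'\ge-g/m$,
\[
B'=g+I+p(g'-g^2)\ge I+g\,[1-t(1+S)]>0 .
\]
As $A$ is decreasing, \eqref{eq:AB} bounds sales in every symmetric equilibrium by $A(p^T)$.

Now let $p=p^T$ and $\tau(d)=p+d$. This cutoff matching has sales $A(p)=Q^F\ge Q_0$. It therefore attains the bound, and it deters cuts by the last step of Proposition~\ref{prop:improve}. By \eqref{eq:demand}, its demand at $p+x$, for $x\ge0$, is
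\[
G(p)S(p+x)+\mu\{v_2\ge p+x,\ v_1-v_2\ge x\}.
\]
Each term is log-concave in $x$ by Pr\'ekopa's theorem. At $x=0$ the terms have values $GS$ and $S^2/2$, and right derivatives $-Gg$ and $-(Sg+I)$. Put $\omega=GS/A$ and $k=2p(Sg+I)/S^2\ge t$. Then $\omega t+(1-\omega)k=B/A=1$, and demand at $p(1+z)$ is at most $A[\omega e^{-tz}+(1-\omega)e^{-kz}]$ for $z\ge0$.

Let $X$ be exponential with mean one. Let $t_0$ and $k_0$ be its conditional means below and above $c=-\log(1-\omega)$, so that $\omega t_0+(1-\omega)k_0=1$. The density of $X$ decreases, and $1-\omega=S^2/(2A)\ge S^2$. Together with \eqref{eq:hazard}, these facts give $t_0\le c/2\le-\log S\le t$. Thus $t_0\le t\le k\le k_0$, and convexity and Jensen's inequality yield
\[
\omega e^{-tz}+(1-\omega)e^{-kz}\le\omega e^{-t_0z}+(1-\omega)e^{-k_0z}\le\mathbb E\,e^{-zX}=\frac1{1+z}.
\]
So the matching deters increases as well.
\end{proof}

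\subsection{Social-Optimal Matching}

For a given $p$, define
\[
\Gamma=\sup_{x>0}\ \frac{p+x}{x}\,\big[(p+x)S(p+x)-pS(p)\big].
\]
The next lemma is proved in Section~\ref{app:lemma}.

\begin{lemma}\label{lem:dist}
If $0<p<w<\bar v$, $w\le m(w)$ and $A(w)\le B(p)$, then
\[
\Gamma<m(p)A(w)+\min\Big\{0,\ \int_p^wvg(v)\,dv-wG(w)S(w)\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iid}(a)]
Take a maximizing sequence whose prices converge in $[0,\bar v]$ and whose matchings converge weakly in $L^2(\mu)^4$. Ties are null, so the purchase indicators converge in $L^2(\mu)$. The limit $(p,\phi)$ is therefore feasible and optimal.

Its sales $Q$ are at least $A(p^*)$, because full matching at $p^*$ gives the consumers with the highest valuations their favorite products. Hence $0<p\le p^*$, and by Proposition~\ref{prop:improve} we may take $\phi$ to be a cutoff matching with exclusion. If $Q=A(p)$, the exclusion is null and we are done. Otherwise $Q=A(w)$ for some $w\in(p,p^*]$. Lemma~\ref{lem:dist} applies, by \eqref{eq:AB} and $w\le p^*\le m(p^*)\le m(w)$. We derive a contradiction.

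\emph{A matching at a higher price.} For small $h>0$, let $p'=p+h<p^*$ and $\theta=S(p')/S(p)$. Define $\Phi:[p,\bar v]\to[p',\bar v]$ by $S(\Phi(v))=\theta S(v)$. Then
\[
\partial_v\Phi=m(\Phi)/m(v)\in[0,1],\qquad
\partial_h\Phi=m(\Phi)/m(p')\in[0,1].
\]
We specify a normalized matching at $p'$ on the half $v_1>v_2$. For each group, we use \eqref{eq:demand} to bound its contribution to the gain from a deviation to $p'+x$, where $x>0$.

\begin{itemize}
\item \emph{Copies.} For $v_1>v_2>p$, match type $(\Phi(v_1),\Phi(v_2))$ as $\phi$ matches $(v_1,v_2)$. A type $(\Phi(v_1),v_2')$ with $v_2'<p'$ becomes a copy with probability $\theta G(p)/G(p')$. She is then matched as $\phi$ matches $(v_1,v_2)$, with $v_2$ drawn from $G$ conditional on $v_2<p$.

The copies reproduce $H$ with all masses multiplied by $\theta^2$. Since $\Phi(p)=p'$ and $\Phi$ expands no difference, their demand at $p'+x$ is at most $\theta^2D_\phi(p+x)\le\theta^2pQ/(p+x)$. They contribute at most $-\theta^2hQ\,x/(p+x)$.

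\item \emph{Others.} The remaining consumers with $v_2<p'<v_1$ see product 1. Their valuations for it have density $[G(p')-\theta G(p)]g=(1-\theta)g$. Log-concavity gives $S(p'+x)\le\theta S(p+x)$, so they contribute at most
\[
\theta(1-\theta)\big[(p'+x)S(p+x)-p'S(p)\big]\le\theta(1-\theta)\,\Gamma\,\frac x{p+x}.
\]

\item \emph{Restored copies.} Let $\varepsilon=\theta^2hQ-\theta(1-\theta)\Gamma=h[Q-\Gamma/m(p)]+o(h)$, which is positive for small $h$ by Lemma~\ref{lem:dist}. The excluded copies have mass $\theta^2[A(p)-Q]$, which is bounded away from zero. Select a fraction of them whose valuations for product 1 total $\varepsilon$, and show them all products they value above $p'$. Each contributes at most $x\,\ind{v_1\ge p+x}\le v_1x/(p+x)$, for a total of at most $\varepsilon\,x/(p+x)$.
\end{itemize}
The three bounds sum to zero, so this matching deters increases at $p'$. By Proposition~\ref{prop:improve}, its social surplus cannot exceed the optimum.

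\emph{Its social surplus.} Let $\nu$ be the measure, of mass $Q$, of the valuations for product 1 among firm 1's customers under $\phi$. Half the new social surplus is
\[
W(h)=\theta^2\int\Phi\,d\nu+(1-\theta)\int_{p'}^{\bar v}vg(v)\,dv+\varepsilon ,
\]
and $W(0)$ is half the optimum. Differentiating from the right,
\[
m(p)W'(0)=\int_p^{\bar v}vg(v)\,dv+m(p)Q-\Gamma-\int[2v-m(v)]\,d\nu .
\]
The function $2v-m(v)$ is increasing, and $\nu([v,\bar v])\le\min\{A(w),A(v)\}$. Using $-A'=gG$ and $2vgG-GS=vg-(vGS)'$, we get
\[
\int[2v-m(v)]\,d\nu\le\int_w^{\bar v}[2v-m(v)]\,gG\,dv=\int_w^{\bar v}vg(v)\,dv+wG(w)S(w).
\]
Lemma~\ref{lem:dist} now gives $W'(0)>0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dist}}\label{app:lemma}

Choose units so that $m(p)=1$. Then $p<w\le m(w)\le1$. Put
\[
\sigma=S(p)=g(p),\qquad y=S(w)/\sigma,\qquad a=A(w)/\sigma=y-\sigma y^2/2 .
\]
By \eqref{eq:hazard}, $\sigma\ge e^{-p}$ and $y\ge e^{p/w-1}\ge e^{p-1}$. Hence $a\ge a_0(p)$, where $a_0(p)=e^{p-1}-e^{2p-2}/2$. This function satisfies $0\le a_0'\le1/4$ on $[0,1]$, $a_0(0)>0.3$ and $a_0(1/6)>0.34$.

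Log-concavity of $S$ gives
\[
\frac1\sigma\int_p^wS\ge(w-p)\int_0^1y^u\,du\ge(w-p)\,\frac{2+3y}5 .
\]
The last inequality holds at $y=1/e$ and $y=1$, and in between by concavity in $y$. Integrating by parts and using $S+GS=2A$, we obtain
\[
\frac1\sigma\Big[A(w)+\int_p^wvg(v)\,dv-wG(w)S(w)\Big]\ge p+(w-p)\frac{2+3y}5+(1-2w)a .
\]
For fixed $y$ and $a$, the right side is affine in $w\in[0,1]$. It is at least $a$ at $w=0$, and at $w=1$ it equals
\[
R=\frac{2+3p}5(1-y)+\frac{\sigma y^2}2 .
\]
It thus suffices to show $\Gamma/\sigma<\min\{a,R\}$. With $T=S(p+x)/\sigma$, the ratio $\Gamma/\sigma$ is the supremum over $x>0$ of
\[
\gamma=(p+x)\Big[T-\frac{p(1-T)}x\Big]=xT+p(2T-1)-\frac{p^2(1-T)}x .
\]
This expression is nondecreasing in $x$ and in $T$ separately.

\emph{Case 1: $p\ge1/6$.} Let $L(p)=0.37-0.2p$. Then $a>0.34>L(p)$. The tangent to $e^{-p}$ at $2/3$ gives
\[
R\ge\tfrac12\big[1-y+e^{-2/3}(5/3-p)\,y^2\big],
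\]
which is affine in $p$. At $p=1/6$ it is at least $(1-y+0.77y^2)/2>0.337>L(1/6)$. At $p=1$ it is at least $(1-y+0.34y^2)/2\ge0.17=L(1)$, since $y\le1$. So $R\ge L(p)$.

Put $\xi=e^{-x/2}$ and $z=\xi-p$. We have $T\le\xi^2$ and $x\xi\le1-\xi^2$, so $\gamma\le(p+x)\xi z$. This is nonpositive if $z\le0$. If $z>0$, then
\[
\gamma\le(p\xi+1-\xi^2)z=z-z^3-pz^2 .
\]
For fixed $z$, this bound is affine in $p\in[1/6,1-z]$. At $p=1-z$ it equals $p(1-p)\le0.36-0.2p$. At $p=1/6$, with $u=z-1/2\ge-1/2$, it equals
\[
\tfrac13+\tfrac1{12}u-\tfrac53u^2-u^3\le\tfrac13+\tfrac1{12}u-\tfrac76u^2\le\tfrac13+\tfrac1{672}<0.335 .
\]
Hence $\Gamma/\sigma\le L(p)-0.001$, as required.

\emph{Case 2: $p<1/6$.} Here $a>0.3$, and $\sigma>0.8$ gives $R\ge0.4(1-y+y^2)\ge0.3$. We show that $\gamma\le1/4$.

The function $a_0(p)-2p$ is decreasing and positive at $1/6$. So $2p<a\le B(p)/\sigma=p[1+I(p)/\sigma]$, and $I(p)>\sigma$. The function $J=g\circ S^{-1}$ is concave, because $J'=-(\log g)'\circ S^{-1}$ is nonincreasing. By Jensen's inequality, $I(p)=\int_0^\sigma J\le\sigma J(\sigma/2)$. At the point $n$ with $S(n)=\sigma/2$, we thus have $g(n)>1\ge\sigma=g(p)$. It follows that $g\ge\sigma$ on $[p,n]$ and $m(n)\le1/2$.

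If $T\ge1/2$, then $x\le1-T$, so $\gamma\le(p+1-T)(T-p)\le1/4$. If $0<T<1/2$, then $n-p\le1/2$ and \eqref{eq:hazard} give
\[
x\le\tfrac12\Big(1+\log\frac1{2T}\Big)\le\frac1{4T},
\]
so $\gamma\le xT\le1/4$. If $T=0$, then $\gamma<0$. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em}
\item Armstrong, Mark, and Jidong Zhou. 2022. ``Consumer Information and the Limits to Competition.'' \emph{American Economic Review} 112 (2): 534--577.
\item Caplin, Andrew, and Barry Nalebuff. 1991. ``Aggregation and Imperfect Competition: On the Existence of Equilibrium.'' \emph{Econometrica} 59 (1): 25--59.
\item Lee, Joosung, and Wenhao Li. 2026. ``Buyer-Optimal Search and Oligopoly Pricing.'' arXiv:2612.31792.
\item Li, Wenhao. 2026. ``How to Mismatch Consumers.'' arXiv:2611.29502.
\item Pr\'ekopa, Andr\'as. 1973. ``On Logarithmic Concave Measures and Functions.'' \emph{Acta Scientiarum Mathematicarum (Szeged)} 34: 335--343.
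\item Roesler, Anne-Katrin, and Bal\'azs Szentes. 2017. ``Buyer-Optimal Learning and Monopoly Pricing.'' \emph{American Economic Review} 107 (7): 2072--2080.
\end{list}

\end{document}
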